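# How Slow Is Gauss-Newton? Sharp Rates in Terms of Input Imbalance and Step Size Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss-Newton (GN) preconditioning is designed to remove ill-conditioning. Liu et al. (2025) showed that it can nevertheless be polynomially slower than Adam-style scaling on a weight-tied logistic regression problem. Their bound is informative only when the input imbalance $\kappa$ exceeds $\sqrt d$, where $d$ is the dimension. We determine the worst-case slowdown in the same setting, for every $d$ and $\kappa$, up to universal constants. Ignoring logarithms, it equals $\min\{\sqrt d,\max\{\kappa^{1/3},\kappa/\sqrt d\}\}$. The new cube-root term improves the earlier bound polynomially when $\kappa=d^\beta$ with $0<\beta<3/4$, and it gives a separation for every power-law input distribution. We also find sharp exponents for constant step sizes and, on steep power laws, for Gaussian initialization. For bounded trajectories we prove matching finite-time bounds.

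## 1 Introduction

A preconditioned optimizer rescales the gradient before each step. Adam (Kingma and Ba, 2015) takes the scaling from gradient magnitudes, while the Gauss-Newton method takes it from curvature. On a quadratic, curvature is the ideal choice. On a non-convex loss, the curvature at a small initialization can be a poor guide, and the update must be restrained by regularization or by a small step size. How much speed is lost when these are tuned as well as possible?

Liu et al. (2025) study this question on logistic regression with squared weights and one-hot inputs. Adam-style scaling converges there at a dimension-free rate. For GN with a non-increasing step size, they prove a slowdown of at least $\min\{\sqrt d,\kappa/\sqrt d\}$, up to logarithms, where $\kappa$ is the ratio of the largest to the smallest input frequency. They give no upper bound, and their result leaves open whether GN is slow at all when $\kappa\le\sqrt d$.

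In this work, we settle both points. The earlier argument involves only the first update and the two extreme frequencies. We show that inputs of *intermediate* frequency create a second obstruction, which persists even when the first update is harmless. We then construct tunings that are limited by these two obstructions alone.

**Table 1.** Exponent of $d$ in the slowdown of optimally tuned GN, for frequencies $\nu_i\propto i^{-\beta}$. The first row is a lower bound. The other rows have matching upper and lower bounds.

| | $0<\beta\le\frac12$ | $\frac12\le\beta\le\frac34$ | $\frac34\le\beta\le1$ | $\beta>1$ |
|---|---|---|---|---|
| Liu et al. (2025) | $0$ | $\beta-\frac12$ | $\beta-\frac12$ | $\frac12$ |
| Same setting (§3) | $\beta/3$ | $\beta/3$ | $\beta-\frac12$ | $\frac12$ |
| Constant step size (§4.1) | staircase in $(\beta/3,\beta/2]$ | $\frac14$ | $\beta-\frac12$ | $\frac12$ |
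| Gaussian initialization (§4.2) | not studied | not studied | not studied | $\frac{3\beta}{2\beta+4}$ |

Our contributions, collected in Table 1, are as follows.

- **A cube-root law (§3).** We strengthen the theorem of Liu et al. under its original hypotheses. The new bound is tight up to constants, both in the worst case and on every power law.
- **Effect of the schedule and the initialization (§4).** One larger initial step can be polynomially better than every constant schedule. Gaussian initialization can make the slowdown superlinear in $d$.
- **A finite-time separation (§5).** For bounded trajectories, the same exponent governs the number of steps needed to reach a given error.

### 1.1 Related work

**Adam vs Gauss-Newton.** The closest work is Liu et al. (2025). We use their model and their measure of local convergence. We also use their observation that a weight diverges once it overshoots into the flat part of the sigmoid; the first part of our Lemma 3 adapts that argument. We know of no later improvement of their theorem. Abreu et al. (2025) report large gains for GN with line search on language models, a setting that our step size assumption excludes.

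**Regularized second-order methods.** Adding a multiple of the identity to the GN matrix goes back to Levenberg (1944) and Marquardt (1963). Martens (2020) discusses its role in neural networks. Yudin and Gasnikov (2026) prove oracle lower bounds for Gauss-Newton-type methods on worst-case nonlinear systems. We instead analyze one iteration on a problem that another optimizer finds easy.

**Optimization under imbalance.** Kunstner et al. (2024) connect the advantage of Adam to heavy-tailed class frequencies. Kunstner and Bach (2025) and Benhaim et al. (2026) derive scaling laws for gradient descent and sign descent on bigram models. Lezane et al. (2026) compare optimizers under imbalance, including the Newton flow. The slowdown studied here comes from overshooting, so it is specific to discrete time.

## 2 Preliminaries

**Setup.** We follow Liu et al. (2025, §5). The input equals $e_i\in\mathbb R^d$ with probability $\nu_i>0$, and its label is Bernoulli with mean $P_i\in[0.6,0.8]$. The model predicts $\sigma(\theta_i^2)$, where $\sigma$ is the sigmoid. The population cross-entropy $\ell$ has gradient and diagonal GN matrix
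$$[\nabla\ell(\theta)]_i=2\nu_i\theta_i\big(\sigma(\theta_i^2)-P_i\big),\qquad H(\theta)_{ii}=4\nu_i\theta_i^2\,\sigma'(\theta_i^2).$$
The minimizers are the points with $|\theta_i|=x_i^*:=\sqrt{\log(P_i/(1-P_i))}$. We write $\mathrm{err}(\theta)=\max_i\big||\theta_i|-x_i^*\big|$ and $\kappa=\nu_{\max}/\nu_{\min}$, and we assume $d\ge16$ and $\kappa\ge2$. Except in §4.2, the initialization is $\theta_0=d^{-1/2}\vec 1$.

**Optimizers.** With population gradients, Adam-style scaling is sign descent. With step sizes $0.6\cdot2^{-t}$ its iterates stay positive, and induction gives $\mathrm{err}(\theta_t)\le1.2\cdot2^{-t}$ on every instance.

The GN update is
$$\theta_{t+1}=\theta_t-\eta_t\,(H(\theta_t)+\alpha I)^{-1}\nabla\ell(\theta_t).$$
A *tuning* consists of a regularization $\alpha\ge0$ and a non-increasing sequence $\eta_t\ge0$ with limit $\eta_\infty$. It may depend on the whole instance. It is *convergent* if $\theta_t$ tends to a minimizer.

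**Local rate.** Let $H_*$ be the GN matrix at a minimizer. The local contraction factor is
$$\gamma=\big\|I-\eta_\infty(H_*+\alpha I)^{-1}H_*\big\|_2 .$$
Let $g^*$ be the supremum of $1-\gamma$ over convergent tunings. We call $1/g^*$ the *slowdown*. The theorem of Liu et al. states that
$$g^*\le C\max\Big\{\sqrt{\tfrac{\log d}{d}},\ \tfrac{\sqrt{d\log d}}{\kappa}\Big\}.\tag{1}$$

The symbols $\lesssim$ and $\asymp$ hide constants, while $\tilde O$ and $\tilde\Theta$ also hide powers of $\log d$. A *power law* has $\nu_i\propto i^{-\beta}$, so that $\kappa=d^\beta$. For power laws, $\beta>0$ is fixed, $d$ is large, and constants may depend on $\beta$.

## 3 Non-increasing step sizes: a cube-root law

Our lower bound uses one more feature of the instance. Sort the numbers $(2P_i-1)\nu_i$, and let the *spacing* $\Gamma\ge1$ be the largest ratio of two neighbors. With $m=1+\log d/\log\kappa$, define
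$$G_\Gamma(d,\kappa)=\max\left\{\sqrt{\frac{\log d}{d}},\ \min\left\{\frac{\sqrt{d\log d}}{\kappa},\ \Big(\frac{\Gamma^{m}\log^2\kappa}{\kappa}\Big)^{1/3}\right\}\right\}.$$

**Theorem 1.** *There is a universal constant $C$ such that, on every instance, every convergent tuning satisfies*
$$\gamma\ge1-C\,G_\Gamma(d,\kappa).$$

Dropping the cube-root term recovers (1). The next result is the converse.

**Theorem 2.** *There is a universal constant $c>0$ such that every instance has a convergent tuning with $\eta_0\ge\eta_1=\eta_2=\cdots$ and*
$$\gamma\le1-c\,G_1(d,\kappa).$$
*This tuning depends only on $d$, $\nu_{\min}$ and $\nu_{\max}$.*

**Corollary 3.** *For all $d$ and $\kappa$, the infimum of $g^*$ over instances is $\asymp G_1(d,\kappa)$, with universal constants. On a power law, for all labels,*
$$\frac1{g^*}\asymp\begin{cases}d^{\beta/3}\,(\log d)^{-2/3},&0<\beta<3/4,\\ d^{\beta-1/2}\,(\log d)^{-1/2},&3/4\le\beta\le1,\\ d^{1/2}\,(\log d)^{-1/2},&\beta\ge1.\end{cases}$$

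GN is therefore polynomially slower than sign descent on every power law, whereas (1) is vacuous for $\beta\le1/2$. For the value $\beta=0.6$ simulated by Liu et al., the exponent is $0.2$, twice what (1) gives.

**Where the cube root comes from.** The following is intuition only; the proofs are in §B and §C. Take $\alpha=\nu_{\min}$ and consider an input of frequency $w\nu_{\min}$. Its update is longest when its weight is near $w^{-1/2}$, where it has length about $\eta\sqrt w$. Every input with $w\gg\eta^{-2}$ must therefore jump over this region and land above $\eta$.

If neighboring frequencies are close, all these inputs must jump at the same step. The most frequent one cannot land much above $1$, so the one with $w\approx\eta^{-2}$ lands below about $\eta^{-2}/\kappa$. This forces $\eta^3\lesssim1/\kappa$.

*Remark.* Some dependence on the spacing is necessary. If $\nu$ takes only two values and $\kappa\le d$, then $g^*\gtrsim\min\{1,\sqrt d/\kappa\}$ (§C).

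## 4 Other schedules and initializations

The tunings of Theorem 2 use a larger first step, and they rely on all weights starting at the same scale. This section shows that both features affect the exponent. Proofs are in §D.

### 4.1 Constant step sizes give a staircase

**Theorem 4.** *On a power law with any labels, the supremum of $1-\gamma$ over convergent tunings with a constant step size is $\tilde\Theta(d^{-E_c(\beta)})$. Here $E_c(\beta)=1/2$ for $\beta>1$, and*
$$E_c(\beta)=\max\Big\{\frac1{2k+2},\ \beta-\frac1{2k}\Big\},\qquad k=\lfloor1/\beta\rfloor,\qquad\text{for }0<\beta\le1.$$

The integer $k$ counts the steps that the frequent inputs need in order to leave the origin. We have $E_c(\beta)>\beta/3$ for all $\beta<3/4$. In this range, one larger initial step beats every constant schedule by a polynomial factor.

### 4.2 Gaussian initialization can cost more than $\sqrt d$

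**Theorem 5.** *Consider a power law with $\beta>1$ and any labels, and draw $\theta_0\sim\mathcal N(0,I/d)$. Allow the tuning to depend on $\theta_0$. With probability $1-o(1)$,*
$$1/g^*=\tilde\Theta\big(d^{\,3\beta/(2\beta+4)}\big).$$

This exponent exceeds $1/2$ for all $\beta>1$. It exceeds $1$ for $\beta>4$, and it tends to $3/2$.

## 5 Beyond local rates: a finite-time separation

A bound on $\gamma$ does not by itself bound the number of steps. For example, if all $P_i$ are equal and $\alpha=0$, all coordinates move together, and a suitable $\eta_0$ reaches a minimizer in one step. We show that, for bounded trajectories, an accurate first step is the only shortcut. Let
$$E(\beta)=\min\{1/2,\ \max\{\beta/3,\ \beta-1/2\}\}.$$

**Theorem 6.** *Fix $\beta>0$ and $B\ge2$. There is a constant $C$ such that the following holds on the power law, for all large $d$ and all labels. If $T\ge1$ and a tuning satisfies $\|\theta_t\|_\infty\le B$ for all $t\le T$, then*
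$$\mathrm{err}(\theta_T)\ge\min\{\mathrm{err}(\theta_1),0.1\}\,\exp\big(-CT/d^{E(\beta)}\big).$$
*If the most frequent input has label mean $0.8$ and another input has label mean $0.6$, then $\mathrm{err}(\theta_1)\ge0.1$ for every tuning. Conversely, some tuning keeps $\|\theta_t\|_\infty\le2$ and reaches any error $\epsilon\in(0,1)$ in $O(d^{E(\beta)}\log(d/\epsilon))$ steps.*

For such labels and $\epsilon\le1/d$, the best bounded GN run thus takes $\Theta(d^{E(\beta)}\log(1/\epsilon))$ steps, while sign descent takes $O(\log(1/\epsilon))$. The lower bound does not assume convergence, and the tuning may depend on $\epsilon$. The proof is in §E.

## 6 Discussion

On weight-tied logistic regression, the speed of GN depends on the frequencies between the two extremes. Accounting for them gives the exact order of the worst-case slowdown in the setting of Liu et al.

Our bounds concern fixed regularization and non-increasing step sizes, so they do not cover warm-up, line search or adaptive regularization. We have not determined $g^*$ for every individual instance with large spacing. It is also open whether Theorem 6 holds for suitable labels without the boundedness assumption.

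## A The coordinate-wise update

Set
$$s=d^{-1/2},\quad w_i=\frac{\nu_i}{\nu_{\min}},\quad p_i=2P_i-1,\quad \mu_i=p_iw_i,\quad A=\frac{\alpha}{\nu_{\min}},\quad a_i=\frac A{w_i}.$$
Relabel the coordinates so that $\mu_1\ge\dots\ge\mu_d$. Since $p_i\in[0.2,0.6]$,
$$\mu_i\le w_i\le5\mu_i,\qquad\mu_1\ge\kappa/5,\qquad\mu_d<1,\qquad\mu_i\le\Gamma\mu_{i+1}.$$

Write $x_{t,i}$ for coordinate $i$ of $\theta_t$, dropping $i$ when possible. The update reads
$$x_{t+1}=x_t+\eta_tF(x_t),\qquad F(x)=\frac{x\,(p-\tanh(x^2/2))}{h(x)+a},\qquad h(x)=\frac{x^2}{\cosh^2(x^2/2)}.$$
The function $F$ is odd. For $x>0$ it has the sign of $x^*-x$, where $x^*\in[0.63,1.18]$. Elementary bounds on $\cosh$ give
$$x^2e^{-x^2}\le h(x)\le\min\{x^2,\,1,\,3e^{-x^2/2}\}.$$
Also $h(x^*)=4P(1-P)(x^*)^2\ge1/4$. The eigenvalues defining $\gamma$ are $1-\eta_\infty h(x_i^*)/(h(x_i^*)+a_i)$, and $\max_ia_i=A$. Hence
$$1-\gamma\le\frac{\eta_\infty}{1+A},\qquad\text{and}\qquad1-\gamma\ge\frac{\eta_\infty}{1+4A}\ \text{ if }\eta_\infty\le1.\tag{2}$$

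We use three estimates, each for $x>0$:
$$F(x)\ge\frac{x}{14(x^2+a)}\quad\text{if }x\le\tfrac12,\tag{3}$$
$$F(x)\le\min\Big\{\frac{px}a,\frac x{x^2+a}\Big\}\le\frac1{\max\{x,\sqrt a\}},\tag{4}$$
$$|F(x)|\le\frac{x\,|x-x^*|}{x^2e^{-x^2}+a}.\tag{5}$$
For (3), note that $p-\tanh(x^2/2)\ge0.2-0.125>1/14$. For (4), only $x\le x^*$ matters, and there $h(x)\ge(1-p^2)x^2\ge0.64x^2$. For (5), the function $\tanh(x^2/2)$ is $1$-Lipschitz, because its derivative is $h(x)/x$.

When $A>0$, linearizing the update at the origin gives the trajectory
$$X_n(\mu)=s\prod_{t<n}\big(1+\eta_t\mu/A\big).$$
Comparing factors shows that, for $\mu\le\mu'$ and $n\ge1$,
$$\Big(\frac\mu{\mu'}\Big)^n\le\frac{X_n(\mu)}{X_n(\mu')}\le\frac{A+\eta_0\mu}{A+\eta_0\mu'}.\tag{6}$$

**Lemma 1 (linear phase).** *Let $A>0$ and $x_0=s$. If $x_t\le1/4$ for all $t<n$, then $0<x_n\le X_n(\mu)$. If also $x_t^2\le a$ and $\eta_t\ge20a$ for all $t<n$, then $x_n\ge X_n(\mu)/4$.*

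*Proof.* Note that $p/a=\mu/A$. The first claim follows from (3) and (4). For the second, $\tanh z\le z$ and $h(x)\le x^2$ give
$$\frac{x_{t+1}}{x_t}\ge\Big(1+\frac{\eta_tp}a\Big)q_t,\qquad q_t=\frac{1-2.5x_t^2}{1+x_t^2/a}\in\Big[\frac{27}{64},1\Big].$$
Since $\eta_tp/a\ge4$, the iterate at least doubles at each step. Therefore $x_{n-1-k}^2\le4^{-k}\min\{a,1/16\}$, and
$$\prod_{t<n}q_t\ge\Big(1-\frac{2.5}{16}\cdot\frac43\Big)\prod_{k\ge0}\frac1{1+4^{-k}}\ge\frac34\cdot\frac1{2e^{1/3}}\ge\frac14.\qquad\square$$

**Lemma 2 (safe region).** *Let $L\ge2$. Suppose that the step size equals $\eta>0$ from time $n$ on, and that*
$$0<x_n\le L,\qquad\eta\le\tfrac12e^{-L^2},\qquad\eta\le\tfrac L2\max\{x_n,\sqrt a\}.$$
*Then $x_t\in(0,L]$ for all $t\ge n$, and $x_t\to x^*$.*

*Proof.* While $x_t<1/2$, the iterates grow geometrically by (3). By (4), each increment is at most $L/2$. The iterates therefore enter $[1/2,L]$. On this interval, (5) gives $\eta|F(x)|\le|x-x^*|$, so they move toward $x^*$ without passing it. Their limit is a positive zero of $F$, hence equals $x^*$. $\square$

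## B Proof of the lower bound (Theorem 1)

We first show that each frequent coordinate must avoid an interval. We then compare neighboring coordinates at the first time that one of them has crossed it.

Fix a convergent tuning. We may assume that $g:=1-\gamma\in(0,1]$. Write $\eta=\eta_\infty$, so that $\eta_t\ge\eta\ge g(1+A)$ by (2). Define
$$R=\sqrt{2\log(60/g)},\qquad b=\frac g{28R},\qquad\bar\mu=\frac{28RA}{b\eta}.$$
Then $R^2>8$, $b\le1/80$ and $\bar\mu\le b^{-2}$. Call coordinate $i$ *heavy* if $\mu_i\ge\bar\mu$. A heavy coordinate has $a_i\le b\eta/(28R)\le\eta/20$.

**Lemma 3 (forbidden interval).** *For any initialization, a heavy coordinate of a convergent run satisfies $|x_t|\le R$ for all $t$. If $0<|x_t|<b$, then*
$$|x_t|\le\frac{b\bar\mu}{\mu}\le\frac1{b\mu}\qquad\text{and}\qquad x_t^2\le a.$$

*Proof.* *Part 1: Large weights diverge.* Suppose $|x_t|>R$. Then $h(x_t)\le g/20\le\eta/20$ and $\tanh(x_t^2/2)-p\ge0.39$. Hence
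$$\frac{x_{t+1}}{x_t}\le1-\frac{0.39\,\eta}{\eta/10}=-2.9.$$
The same holds at all later times, which contradicts convergence.

*Part 2: Small weights must be very small.* By symmetry, let $0<x_t<b$. Since $x_{t+1}\le R$, (3) gives $\eta\le14R(x_t+a/x_t)$. We have $14Rx_t<g/2\le\eta/2$, so $x_t\le28Ra/\eta$. Using $a\le A/\mu$ gives the first bound. Using $\eta\ge g$ gives $x_t\le a/b$, and so $x_t^2\le a$. $\square$

**Lemma 4 (first crossing).** *Suppose $b>s$. Then $b\le5/(\kappa s)$. If also $b^2\kappa\ge400$, then $A>0$, and there are an integer $1\le\tau\le\log d/\log\kappa$ and a heavy coordinate $j$ such that*
$$X_\tau(\mu_1)\le4R,\qquad b\le X_\tau(\mu_j)\le\frac{40R\mu_j}{\kappa},\qquad\mu_j\le\max\{1,\,4\Gamma^{\tau+1}\bar\mu\}.$$

*Proof.* *Part 1: The initial point.* If coordinate $1$ is heavy, Lemma 3 at time $0$ gives $s\le1/(b\mu_1)$. If it is not, then $\mu_1<b^{-2}<1/(bs)$. In both cases $b\le5/(\kappa s)$.

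*Part 2: The crossing happens early.* Now assume $b^2\kappa\ge400$. Then coordinate $1$ is heavy, and Lemma 3 gives $s^2\le a_1$, so $A>0$. Let $\tau\ge1$ be the first time at which some heavy coordinate is at least $b$. This time is finite because the run converges.

Before time $\tau$, all heavy coordinates lie in $(0,b)$. By Lemma 3 they satisfy the hypotheses of Lemma 1, so
$$X_t(\mu_i)/4\le x_{t,i}\le X_t(\mu_i)\qquad\text{for heavy $i$ and }t\le\tau.\tag{7}$$
In particular, $X_\tau(\mu_1)\le4R$ and $X_{\tau-1}(\mu_1)\le4/(b\mu_1)\le\kappa^{-1/2}$. Each factor $1+\eta_t\mu_1/A$ is at least $g\kappa/5\ge\sqrt\kappa$. Hence $s\kappa^{(\tau-1)/2}\le\kappa^{-1/2}$, that is, $\kappa^\tau\le d$.

*Part 3: The last coordinate that has crossed.* Let $j$ be the largest heavy index with $x_{\tau,j}\ge b$. Since $\eta_0\mu_j\ge A$, (6) and (7) give
$$b\le X_\tau(\mu_j)\le4R\cdot\frac{2\mu_j}{\mu_1}\le\frac{40R\mu_j}\kappa .$$
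If $j=d$, then $\mu_j<1$. If $j+1$ is not heavy, then $\mu_j\le\Gamma\bar\mu$. Otherwise $j+1$ is heavy and $0<x_{\tau,j+1}<b$. In that case (6), (7) and Lemma 3 give
$$\frac b{4\Gamma^\tau}\le\frac{X_\tau(\mu_{j+1})}4\le x_{\tau,j+1}\le\frac{b\bar\mu}{\mu_{j+1}}.$$
Thus $\mu_j\le\Gamma\mu_{j+1}\le4\Gamma^{\tau+1}\bar\mu$. $\square$

*Proof of Theorem 1.* If $g\le s$, there is nothing to prove. We may therefore assume $R\lesssim\sqrt{\log d}$. If $b\le s$, then $g=28Rb\lesssim\sqrt{\log d/d}$, as required.

Suppose $b>s$. Lemma 4 gives $g\lesssim\sqrt{d\log d}/\kappa$, so it remains to prove the cube-root bound. We claim that
$$b^3\kappa\le160R\,\Gamma^m .$$
If $b^2\kappa<400$, this follows from $b\le1/80$. Otherwise Lemma 4 gives $b\le40R\mu_j/\kappa$ and $\mu_j\le4\Gamma^mb^{-2}$, and the claim follows again.

Therefore $g^3\lesssim R^4\Gamma^m/\kappa$. Finally, either $g\le\kappa^{-1/3}$ or $R^2\lesssim\log\kappa$. In both cases $g\lesssim(\Gamma^m\log^2\kappa/\kappa)^{1/3}$. $\square$

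## C Proof of the upper bound (Theorem 2 and Corollary 3)

*Proof of Theorem 2.* We give two tunings, each with a parameter $L\ge2$.

*Tuning I.* Take $A=0$ and the constant step size $\eta=\frac12\min\{e^{-L^2},Ls\}$. Lemma 2 applies at time $0$, and (2) gives $1-\gamma\ge\eta$. With $L=\max\{2,\frac12\sqrt{\log d}\}$, we obtain $1-\gamma\gtrsim\sqrt{\log d/d}$. This proves the theorem when $\kappa\ge d$.

*Tuning II.* Let $\kappa\le d$. Take $A=1$ and $\eta_0=L/(2\kappa s)$. Every coordinate has $a=1/w\ge s^2$, so (3) and (4) give
$$\frac{Lw}{56\kappa}\le x_1\le s+\frac{Lw}{2\kappa}\le L.\tag{8}$$
It follows that $\max\{x_1,\sqrt a\}^3\ge x_1a\ge L/(56\kappa)$. For $t\ge1$, use the step size
$$\eta=\min\Big\{\eta_0,\ \tfrac12e^{-L^2},\ \tfrac18(L^4/\kappa)^{1/3}\Big\}.$$
Lemma 2 applies at time $1$, and (2) gives $1-\gamma\ge\eta/5$.

Take $L=\max\{2,\frac12\sqrt{\log\kappa}\}$. The last two terms of the minimum are $\gtrsim(\log^2\kappa/\kappa)^{1/3}$. If $\kappa\le\sqrt d$, then $\eta_0\ge1$ and the first term plays no role. Otherwise $\eta_0\gtrsim\sqrt{d\log d}/\kappa$. The better of the two tunings thus has $1-\gamma\gtrsim G_1(d,\kappa)$. $\square$

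For the remark in §3, suppose that every $w_i$ is $1$ or $\kappa$, and take the first step of Tuning II with $L=2$. By (8), each coordinate has $x_1\ge1/28$ or $a=1$. Lemma 2 then permits $\eta=\min\{\eta_0,1/200\}$, which gives $g^*\gtrsim\min\{1,\sqrt d/\kappa\}$.

*Proof of Corollary 3.* If $\kappa\ge d$, then $G_\Gamma=G_1$ for every $\Gamma$. If $\kappa<d$, take equal labels and frequencies in geometric progression. Then $\Gamma=\kappa^{1/(d-1)}$ and $\Gamma^m=(\kappa d)^{1/(d-1)}\le2$. In both cases Theorems 1 and 2 match.

On a power law, the $i$-th largest $\mu$ lies between $0.2$ and $0.6$ times the $i$-th largest $w$. Hence $\Gamma\le3\cdot2^\beta$ for all labels. Since $m=1+1/\beta$, we have $G_\Gamma\asymp G_1$, and evaluating $G_1(d,d^\beta)$ gives the three cases. $\square$

## D Proofs for other schedules and initializations

### D.1 Proof of Theorem 4

For $\beta>1$, use Theorem 1 and Tuning I, whose step size is constant. Now let $\beta\le1$. Since $1/(k+1)<\beta\le1/k$, we have $E_c\le\beta/2\le1/2$.

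*Part 1: No tuning is faster.* We use the notation of §B and show that $g=\tilde O(d^{-E_c})$. We may assume $g>s$, so that $R\lesssim\sqrt{\log d}$. The claim is immediate if $b\le s$ or $b^2\kappa<400$. Otherwise Lemma 4 provides $\tau\le k$ and $j$. If $\mu_j\le1$, then $b\le40R/\kappa$, which suffices.

In the remaining case $\bar\mu\le\mu_j\lesssim\bar\mu$, so $1\le\eta\mu_j/A\lesssim R/b$. Because the step size is constant,
$$b\le X_\tau(\mu_j)\lesssim s(R/b)^\tau,\qquad 4R\ge X_\tau(\mu_1)\ge s(g\kappa/5)^\tau.$$
These give $g=\tilde O(d^{-1/(2\tau+2)})$ and $g=\tilde O(d^{1/(2\tau)-\beta})$. If $\tau=k$, the two bounds together are the claim. If $\tau<k$, the first suffices, because $1/(2\tau+2)\ge1/(2k)\ge\beta/2$.

*Part 2: A matching tuning.* Take $A=1$ and $\eta=d^{-E_c}/200$. We check that Lemma 2 applies to every coordinate with $L=2$. If $a\ge\eta^2$, it applies at time $0$.

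Suppose $a<\eta^2$. While $x_t<\eta$, (3) gives $x_{t+1}\ge x_t/(28\eta)$. If $x_0,\dots,x_k$ were all below $\eta$, we would have $s<28^k\eta^{k+1}$. This contradicts $\eta\le s^{1/(k+1)}/200$.

So there is a first time $n\le k$ with $x_n\ge\eta$. We have $\eta w>1/\eta\ge200$ and $\eta\kappa\le d^{1/(2k)}$. By Lemma 1,
$$x_n\le s(1+0.6\,\eta w)^k\le s(\eta\kappa)^k\le1.$$
Lemma 2 therefore applies at time $n$, and (2) gives $1-\gamma\ge\eta/5$. $\square$

### D.2 Proof of Theorem 5

In this proof, index the inputs by decreasing frequency, so that $w_i=(d/i)^\beta$. Set $y=d^{-3\beta/(2\beta+4)}$ and $n=d^{(\beta-1)/(\beta+2)}$. Then $y\sqrt d=1/n$ and $(n/d)^\beta=y^2$.

*Part 1: No tuning is faster.* Each $|x_{0,i}|$ lies in $[y,2y]$ independently with probability $\gtrsim1/n$. With probability $1-o(1)$, this happens for some $i\le n\log d$. This coordinate has $\mu_i\gtrsim y^{-2}(\log d)^{-\beta}$.

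Consider any convergent tuning with $g>y$, so that $R\lesssim\sqrt{\log d}$. If $i$ is not heavy, then $b^2<1/\mu_i$. If it is heavy, Lemma 3 gives $b\le2y$ or $b\le1/(\mu_iy)$. In every case $g=28Rb=\tilde O(y)$.

*Part 2: A matching tuning.* Take $A=1$ and the constant step size $\eta=y/\log d$. For $i\ge n$ we have $\sqrt{a_i}\ge y\ge\eta$. The probability that $|x_{0,i}|<\eta$ for some $i<n$ is at most $n\eta\sqrt d=1/\log d$. Also, $0<|x_{0,i}|\le2$ for all $i$ with probability $1-o(1)$. Since $F$ is odd, Lemma 2 with $L=2$ then applies to every coordinate, and (2) gives $1-\gamma\ge\eta/5$. $\square$

## E Proof of the finite-time bounds (Theorem 6)

Write $S=d^{E(\beta)}$. Constants may depend on $\beta$ and $B$, and $d$ is sufficiently large. Recall from §C that $\Gamma\lesssim1$.

### E.1 The lower bound

We freeze the run after time $T$ by setting $\eta_t=0$ for $t\ge T$. By (3), boundedness gives
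$$\eta_t\le14B\,(x_{t,i}+a_i/x_{t,i})\qquad\text{whenever }0<x_{t,i}\le\tfrac12.\tag{9}$$

On $[1/4,B]$, (5) gives $|F(x)|\lesssim|x-x^*|/(1+a)$. Suppose a coordinate lies in this interval at a time when $\eta_t\lesssim(1+a)/S$. Each later step moves it toward $x^*$ by at most an $O(1/S)$ fraction of the distance. Its error therefore shrinks by a factor of at most $e^{O(T/S)}$ up to time $T$.

Call a coordinate *stalled* at a time $t\le T$ if
$$0<x_t\le\tfrac14,\qquad\eta_t\lesssim\frac{1+a}S,\qquad\eta_t\le\tfrac14\max\{x_t,\sqrt a,a\}.$$
By (4), a stalled coordinate increases by at most $1/4$ per step while it is at most $1/4$. So either it stays at most $1/4$ until time $T$, or it enters $(1/4,1/2]$, where its error exceeds $0.1$. In both cases $\mathrm{err}(\theta_T)\ge0.1\,e^{-O(T/S)}$. Finding one stalled coordinate thus proves the bound.

Let $r$ be the rarest input, so that $a_r=A$.

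**Case 1: $\eta_0\le28Bs$.** Then $\eta_0\lesssim1/S$. Take a coordinate that attains $\mathrm{err}(\theta_1)$. If $\eta_0\le\sqrt a/4$, it is stalled at time $0$. Otherwise $a\lesssim s^2$, and (3) gives $x_1\gtrsim\eta_0/s$, so $x_1\ge4\eta_1$. The coordinate is then stalled at time $1$, or it lies in $[1/4,B]$ at time $1$. Either alternative gives the bound.

From now on, assume $\eta_0>28Bs$. Applying (9) at time $0$ to the most frequent input gives
$$A>\kappa s^2,\qquad\eta_0\le28BA/(\kappa s).$$

**Case 2: $\beta\ge3/4$.** Here $\kappa s\ge S$, so $\eta_0\lesssim A/S$. Hence $r$ is stalled at time $0$.

**Case 3: $\beta<3/4$.** Here $S^3=\kappa$. Put $z_i=\min\{\sqrt{a_i},1/4\}$, and note that $z_i\ge s$. Let $\tau\ge1$ be the first time at which $x_{\tau,i}>z_i$ for some $i$. If there is no such time, all coordinates stay at most $1/4$ and we are done. Otherwise $\tau\le T$.

Coordinate $r$ is stalled at time $\tau-1$ unless
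$$\eta_{\tau-1}>\min\big\{(1+A)/S,\ \max\{\sqrt A,A\}/4\big\},$$
so assume this inequality. It gives $\eta_{\tau-1}\ge A/S$. If $A\le S^{-2}$, it also gives $\eta_{\tau-1}\ge\sqrt A/4\ge20A$.

Write $Y_i=X_\tau(\mu_i)$. By Lemma 1, $0<x_{\tau,i}\le Y_i$ for all $i$, and
$$x_{\tau,i}\ge Y_i/4\qquad\text{if }\mu_i\ge20S\text{ or }A\le S^{-2}.\tag{10}$$
In particular $Y_1\le4B$. Each of the $\tau$ growth factors in $Y_1$ is at least $\kappa^{2/3}/5$, so $\tau\lesssim1$. By (6),
$$Y_{i+1}\asymp Y_i,\qquad Y_i\lesssim(S+\mu_i)/\kappa.\tag{11}$$
This implies $x_{\tau,r}\le1/4$. We also have $a_{i+1}\asymp a_i\asymp A/\mu_i$. Let $j$ be the largest index with $Y_j>z_j$, which exists by the definition of $\tau$.

*Case 3a: $\mu_j\ge20\Gamma S$.* Then $j<d$, and (10) applies to $j+1$. The maximality of $j$ and (11) give $x_{\tau,j+1}\asymp z_j$ and $x_{\tau,j+1}\le1/4$. From (9) and (11),
$$\eta_\tau\lesssim z_j+a_j/z_j,\qquad z_j\lesssim\mu_j/\kappa.$$

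- If $z_j=1/4$, then $\mu_j\gtrsim\kappa$, and so $\eta_\tau\lesssim a_j\lesssim A/\kappa$.
- If $z_j=\sqrt{a_j}$, then $\eta_\tau\lesssim z_j\lesssim\sqrt{A/S}$. Moreover $z_j^3=z_ja_j\lesssim A/\kappa$, so $\eta_\tau\lesssim A^{1/3}/S\le(1+A)/S$.

In both cases $r$ is stalled at time $\tau$.

*Case 3b: $\mu_j<20\Gamma S$.* By (11), $z_j<Y_j\lesssim S^{-2}$. Hence $z_j=\sqrt{a_j}$ and $A\lesssim Sa_j\lesssim S^{-3}$, so (10) holds for every coordinate. Applying (9) to $j$ gives $\eta_\tau\lesssim Y_j\lesssim S^{-2}$.

Since the spacing is bounded, some coordinate $i$ has $\mu_i\asymp S^2$. We have $\eta_0\mu_j\ge A$, because $\eta_0\ge20A$. So (6) gives $Y_i/Y_j\ge\mu_i/(2\mu_j)\gtrsim S$. Together with (10) and (11), this yields
$$S\eta_\tau\lesssim x_{\tau,i}\lesssim1/S.$$
Thus $i$ is stalled at time $\tau$. This completes the proof of the lower bound.

### E.2 The error after one step

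Let $D$ be the first increment of the most frequent input, whose label mean is $0.8$. Let $D'$ be the first increment of an input with label mean $0.6$. The former has the smallest $a$ and three times the value of $p$, so $D\ge3D'$.

If $\mathrm{err}(\theta_1)<0.1$, then $s+D<1.28$ and $s+D'>0.53$. These inequalities force $s>0.155$, which fails for large $d$.

### E.3 The upper bound

Take $L=2$ in §C, using Tuning I if $\beta\ge1$ and Tuning II otherwise. Then $\eta\asymp1/S$, every $a_i\le1$, and all iterates lie in $(0,2]$.

By (3), a coordinate below $1/2$ grows by a factor of at least $1+\eta/18$ per step. It therefore enters $[1/2,2]$ within $O(S\log d)$ steps. On this interval $|F(x)|\gtrsim|x-x^*|$, and the proof of Lemma 2 shows that the iterate does not pass $x^*$. A further $O(S\log(2/\epsilon))$ steps bring its error below $\epsilon$. $\square$
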